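\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\AVar}{AVar}

\begin{document}

\title{A Short Proof of the Variance Formula for Class Prior Estimation
with Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Matloff showed that a class prior probability can be estimated
more accurately by averaging fitted probabilities over both labeled and
unlabeled data, and found the asymptotic variance of this average. His
argument relies on the asymptotic theory of nonlinear regression and on
an earlier comparison theorem. A short proof is given here that needs
neither. The fitted parameter and the estimated prior are written as the
value of a single map whose derivative tends to zero, and one use of the
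mean value inequality linearizes both. The variance reduction follows by
expanding a square. The argument also corrects the formulas given for
subclass probabilities and for discrete features.
\end{abstract}

\section{Introduction}
\label{intro}

In many classification problems, features are cheap and labels are
costly. A hospital, for example, may hold laboratory values for all of
its patients but an expert diagnosis for only a few. To estimate the
prevalence of a disease, it can fit a model to the diagnosed patients
and average the fitted probabilities over everyone.

Averages of fitted values were studied for fully labeled data in
\cite{matloff81}, and for partly labeled data in \cite{matloff15}. The
main theorem of the latter paper, its Theorem 1, gives the asymptotic
variance. Its Corollary 1 concludes that the estimator improves on the
class proportion in the labeled data.

The usual derivation has two stages. One first develops the asymptotics
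of the fitted parameter, and then transfers them to the average by a
Taylor expansion. Most of the work lies in the first stage, which
\cite{matloff15} quotes from \cite{jennrich}.

Here a single inequality does the work of both stages. We add to the
parameter and to the average suitable multiples of the estimating
function. This changes nothing at the fitted value, where that function
vanishes. But it makes the pair so nearly constant that the fitted value
can be replaced by the true one, with no rate of convergence known in
advance.

The ingredients are classical. Cancelling a derivative by adding a
multiple of the score is Neyman's device \cite{neyman}, and is used for
imputation estimators by Kim and Rao \cite{kimrao}; see also
\cite{randles}. The parameter component of our map is the scoring
iteration, whose contraction property underlies the existence theorems
and expansions in \cite{yuan,jacod,kuchibhotla}. The variance comparison
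is the projection argument behind the Cram\'er--Rao inequality. The
contribution of this note is to combine them so that no separate first
stage remains.

Section \ref{framework} states the model and the assumptions. Section
\ref{asymptotic} contains the proof, and Section \ref{assessing}
compares it with earlier ones. Sections \ref{subclass} and
\ref{discrete} apply it to two variations, and Section \ref{discussion}
concludes.

\section{Basic Framework}
\label{framework}

Fix a class and omit its index. Let $Y\in\{0,1\}$ indicate membership in
it, let $X$ be the feature vector, and put $q=EY$. The model is
\[
P(Y=1\mid X)=g(X,\theta),\qquad \theta\in\mathbb{R}^d,
\]
with no parametric model for $X$. Of the independent copies $(X_i,Y_i)$,
$i=1,\dots,n$, we observe every $X_i$ but only $Y_1,\dots,Y_r$. Limits
are taken as $r\to\infty$ with $r/n\to\gamma\in[0,1]$.

Primes denote derivatives with respect to the parameter, and $|\cdot|$
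is the Euclidean or operator norm. Define the weight and the score by
\[
w(x,t)=\frac{1}{g(x,t)\{1-g(x,t)\}},\qquad
s(t)=w(X,t)\{Y-g(X,t)\}\,g'(X,t),
\]
and let $s_i$ be the score of observation $i$. The estimators
$\hat\theta$ and $\hat q$ of \cite{matloff15} are given by
\begin{equation}
\label{root}
\sum_{i=1}^r s_i(\hat\theta)=0,\qquad
\hat q=\frac1n\sum_{i=1}^n g(X_i,\hat\theta).
\end{equation}
The competitor is $\bar Y=r^{-1}\sum_{i=1}^r Y_i$. When $g$, $w$, $s$ or
their derivatives appear without arguments, they are evaluated at $X$
and $\theta$. Put
\[
A=E(w\,g'g'^{T}),\qquad B=Eg'.
\]

In \cite{matloff15}, smoothness and the existence of means are assumed
without being listed. We use the following standard version of these
assumptions.
\begin{itemize}
\item[(a)] On some closed ball $N$ centered at $\theta$, each
$g(x,\cdot)$ is twice continuously differentiable with values in
$(0,1)$, and $E\sup_{t\in N}\{|g'(X,t)|+|s'(t)|\}<\infty$.
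\item[(b)] The matrix $A$ is finite and nonsingular.
\end{itemize}
For the logistic model, both hold whenever $E(XX^T)$ is finite and
nonsingular.

Call $\hat\theta$ a \emph{consistent root} if it tends to $\theta$ in
probability and solves (\ref{root}) with probability tending to one. We
will prove that one exists. Thus if the root is unique, as the wording
of \cite{matloff15} presumes, it is automatically consistent. If there
are several roots, the results hold for every consistent choice. This
includes every choice satisfying the expansion of $\hat\theta$ that is
quoted in \cite{matloff15}.

\section{Asymptotic Distribution and Variance Reduction}
\label{asymptotic}

Assume (a) and (b) throughout. Let $e=Y-g$, so that $E(e\mid X)=0$ and
$E(e^2\mid X)=1/w$. Since $s=e\,wg'$ and $s'=e\,(wg')'-wg'g'^T$,
conditioning on $X$ gives
\begin{equation}
\label{moments}
E(s\mid X)=0,\qquad E(ss^T)=A=-Es',\qquad E(es)=B.
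\end{equation}

\begin{lemma}
\label{linear}
Define
\[
Q(t)=\frac1n\sum_{i=1}^n g(X_i,t),\qquad
S(t)=\frac1r\sum_{i=1}^r A^{-1}s_i(t).
\]
A consistent root exists, and for every consistent root,\footnote{For
$\gamma>0$, centering and multiplying by $n^{1/2}$ gives Lemma 1 of
\cite{matloff15}, where the factor $\gamma^{-1/2}$ should read
$\gamma^{-1}$. The formula in Theorem 1 of that paper is correct.}
\begin{equation}
\label{expansion}
\hat q=Q(\theta)+B^TS(\theta)+o_p(r^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Consider the map from $N$ to $\mathbb{R}^d\times\mathbb{R}$ given by
\[
F(t)=\bigl(\,t+S(t),\ \ Q(t)+B^TS(t)\,\bigr).
\]
Since $ES'(\theta)=-I$ and $EQ'(\theta)=B$, we have $EF'(\theta)=0$.
Hence, if $K$ is a closed ball about $\theta$ of nonrandom radius
$\delta_n\to0$, then
\begin{equation}
\label{flat}
\kappa=\sup_{t\in K}|F'(t)|=o_p(1).
\end{equation}
Indeed, $F'(\theta)=o_p(1)$ by the Law of Large Numbers, while
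$E\sup_K|F'(t)-F'(\theta)|$ is at most a constant, depending only on $A$
and $B$, times
\[
E\sup_{t\in K}\bigl\{|g'(X,t)-g'(X,\theta)|+|s'(t)-s'(\theta)|\bigr\},
\]
which tends to zero by (a) and dominated convergence. Note also that
$S(\theta)=O_p(r^{-1/2})$, because it has mean zero and covariance
$A^{-1}/r$.

Given a consistent root, let $\delta_n\to0$ slowly enough that
$P(\hat\theta\in K)\to1$. With probability tending to one, we then have
$\hat\theta\in K$, $\kappa\le1/2$ and $S(\hat\theta)=0$. On this event
$F(\hat\theta)=(\hat\theta,\hat q)$. Put $D=|F(\hat\theta)-F(\theta)|$.
The first component shows that $|\hat\theta-\theta-S(\theta)|\le D$, so
the mean value inequality yields
\begin{equation}
\label{key}
D\le\kappa\,|\hat\theta-\theta|\le\kappa\,\bigl(D+|S(\theta)|\bigr).
\end{equation}
Thus $D\le2\kappa|S(\theta)|=o_p(r^{-1/2})$, and the second component
gives (\ref{expansion}).

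For existence, take $\delta_n=r^{-1/4}$. With probability tending to
one, $\kappa\le1/2$ and $|S(\theta)|\le\delta_n/2$. The first component
of $F$ is then a contraction of $K$ into itself. Its iterates from
$\theta$ converge to a fixed point in $K$, which is a root of $S$.
\end{proof}

The main theorem of \cite{matloff15} follows directly.

\begin{theorem}
\label{main}
Let $\sigma^2=\Var[g(X,\theta)]$ and $\tau^2=B^TA^{-1}B$. For every
consistent root,
\begin{equation}
\label{avar}
\AVar(\hat q)=\frac1n\Var[g(X,\theta)]+\frac1r B^TA^{-1}B.
\end{equation}
Precisely, $\hat q-q$ differs by $o_p(r^{-1/2})$ from a variable with
mean zero and exactly this variance, and $\sqrt r\,(\hat q-q)$ converges
in distribution to $\mathcal N(0,\gamma\sigma^2+\tau^2)$.
\end{theorem}

\begin{proof}
Put $U=g-q$ and $L=B^TA^{-1}s$. By (\ref{moments}), these have mean
zero, are uncorrelated, and have variances $\sigma^2$ and $\tau^2$.
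Lemma \ref{linear} says that $\hat q-q=Z+o_p(r^{-1/2})$, where
\[
Z=\frac1n\sum_{i=1}^n U_i+\frac1r\sum_{i=1}^r L_i.
\]
All $n+r$ terms are uncorrelated, so $\Var(Z)$ is (\ref{avar}).

The characteristic function $\varphi$ of $(U,L)$ satisfies
$\log\varphi(a,b)=-\frac12(a^2\sigma^2+b^2\tau^2)+o(a^2+b^2)$ near the
origin. Fix $z\in\mathbb{R}$ and take $a=z\sqrt r/n$, $b=z/\sqrt r$, so
that $na^2\to\gamma z^2$ and $rb^2=z^2$. By independence of the
observations,
\[
E\exp(\mathrm{i}z\sqrt r\,Z)=\varphi(a,b)^r\,\varphi(a,0)^{n-r}
\longrightarrow\exp\{-\tfrac12z^2(\gamma\sigma^2+\tau^2)\}.
\]
L\'evy's continuity theorem and Slutsky's Theorem finish the proof.
\end{proof}

\begin{corollary}
\label{gain}
The reduction in variance is
\begin{equation}
\label{reduction}
\Var(\bar Y)-\AVar(\hat q)
=\Bigl(\frac1r-\frac1n\Bigr)\sigma^2+\frac1r\,E(e-L)^2\ \ge\ 0.
\end{equation}
If $g(X,\theta)$ is not almost surely constant, the reduction is
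positive for $n>r$, and $r$ times it has a positive limit for
$\gamma<1$.
\end{corollary}

\begin{proof}
By (\ref{moments}), $E(eL)=\tau^2=EL^2$, so $E(e-L)^2=Ee^2-\tau^2$. Now
subtract (\ref{avar}) from $\Var(\bar Y)=(\sigma^2+Ee^2)/r$.
\end{proof}

\section{Assessing the Simplification}
\label{assessing}

Section \ref{asymptotic} uses only calculus, the contraction principle
and basic probability. It quotes no result from estimation theory. It
may be compared with the three closest arguments.

The proof in \cite{matloff15} quotes the linear expansion of
$\hat\theta$ from \cite{jennrich}. It then makes a second expansion, of
$\hat q$, with a gradient evaluated at a random intermediate point. Both
expansions are replaced here by (\ref{flat}) and (\ref{key}). For the
comparison with $\bar Y$, that proof quotes the theorem of
\cite{matloff81}. The binary case of that theorem is simply the case
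$n=r$ of (\ref{reduction}).

The imputation literature has expansions like (\ref{expansion}) for
other sampling schemes and models; see \cite{kimrao},
\cite[Theorem 1]{kimpark} and \cite[Lemma 2.1]{muller}. The last two
take a square-root rate of convergence of the fitted parameter as a
hypothesis, so a complete proof along those lines must first establish
it. No such step is needed here. Because $F$ also carries the parameter,
the error $D$ appears on both sides of (\ref{key}) and can be solved
for.

Finally, one can stack the two equations in (\ref{root}) and use the
theory of two-step estimators \cite[Section 6]{newey}, adapted to two
sample sizes. That approach also treats $\hat\theta$ and $\hat q$
together. Written out, it involves a uniform law of large numbers, the
inversion of a random Jacobian, and the reduction of a partitioned
sandwich covariance matrix. Here the only uniformity needed is
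(\ref{flat}), the only matrix inverted is the constant $A$, and the
variance is that of a sum of uncorrelated scalars.

\section{Extension to Subclass Probabilities}
\label{subclass}

Let $W$ be a set with indicator $I_W$ and with $p=P(X\in W)>0$. The
estimator of $q_W=P(Y=1\mid X\in W)$ in \cite{matloff15} is the average
$\hat q_W$ of $g(X_i,\hat\theta)$ over those $X_i$ lying in $W$.

\begin{theorem}
With $C=E\{I_W(X)g'\}$, and in the sense of Theorem \ref{main},
\begin{equation}
\label{avarw}
\AVar(\hat q_W)=\frac1{p^2}
\left[\frac1nE\{I_W(X)(g-q_W)^2\}+\frac1rC^TA^{-1}C\right].
\end{equation}
\end{theorem}

\begin{proof}
Put $f(x,t)=I_W(x)\{g(x,t)-q_W\}$, so that $Ef(X,\theta)=0$ and
$Ef'(X,\theta)=C$. The proofs of Lemma \ref{linear} and Theorem
\ref{main} apply with $Q$ averaging $f$ in place of $g$, with $C$ in
place of $B$, and with $U=f(X,\theta)$; the score is unchanged. Thus
$n^{-1}\sum_i f(X_i,\hat\theta)$ is asymptotically normal with mean zero
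and the bracketed variance. Dividing it by $n^{-1}\sum_iI_W(X_i)$, which
tends to $p$, gives $\hat q_W-q_W$.
\end{proof}

Theorem 2 of \cite{matloff15} has $\Var\{gI_W(X)\}$ in the first term,
which neglects the fluctuation of the denominator. The model $g(x,t)=t$
shows that the change is needed. There $\hat q_W=\bar Y$, whose variance
does not involve $n$, yet $\Var\{gI_W(X)\}=\theta^2p(1-p)>0$ for $p<1$.

\section{The Case of Discrete Features}
\label{discrete}

Let $X$ take the values $v_1,\dots,v_d$ with positive probabilities
$p_k$, and suppose that $\theta_k=P(Y=1\mid X=v_k)$ lies in $(0,1)$.
This is the model $g(v_k,t)=t_k$, so no separate argument is required.
The root of (\ref{root}) consists of the labeled class proportions in
the cells, and $\hat q$ is the nonparametric estimator of
\cite[Section 7]{matloff15}. The vector $B$ has entries $p_k$, and $A$
is diagonal with entries $p_k/\{\theta_k(1-\theta_k)\}$. Theorem
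\ref{main} gives
\[
\AVar(\hat q)=\frac1n\sum_{k=1}^d p_k(\theta_k-q)^2
+\frac1r\sum_{k=1}^d p_k\theta_k(1-\theta_k).
\]
The second sum, which accounts for estimating the cell proportions, is
missing from the formula in that section. When $d=1$, for instance,
$\hat q=\bar Y$ and this sum supplies the entire variance.

\section{Conclusions and Discussion}
\label{discussion}

The variance formula and the variance reduction of \cite{matloff15} have
been obtained for a general smooth model from the identities
(\ref{moments}) and the inequality (\ref{key}). The proof includes the
existence of the estimator. It also covers $\gamma=0$, where unlabeled
observations far outnumber labeled ones.

Equation (\ref{reduction}) separates the gain due to the unlabeled data
from the gain due to the model. In the logistic model with an intercept,
$s=eX$ and $B$ is the column of $A$ belonging to the intercept, so
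$L=e$. In that case the whole asymptotic gain comes from the unlabeled
observations.

\end{document}
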